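# Consistent Weight Perturbation: Differential Privacy for Unmodified Optimizers That Read Data Through Sums

Claude

*Autonomous unpublished manuscript*

**Abstract—** Private optimizers usually need bounds on the loss, which are enforced by clipping and regularization. Black-box privacy wrappers avoid such bounds, but in general they either run the optimizer on a fraction of the data or run it exponentially many times. We remove this trade-off for algorithms that read their data through a limited number of sums, such as gradient descent, L-BFGS, Newton's method and EM.

Suppose an algorithm requests $m$ sums of arbitrary, unbounded functions in $T$ adaptive rounds, and returns a number from a finite grid. We give an $(\epsilon,\delta)$-differentially private wrapper with polynomial overhead in exact real arithmetic. With high probability, its output lies between outputs of the *unmodified* algorithm on nonnegatively reweighted copies of the dataset, whose weights change by $\tilde O(m\sqrt T/\epsilon)$ in total. For outputs on a grid in $\mathbb R^p$, the result lies in the convex hull of such outputs, at a further cost polynomial in $p$. No convexity, smoothness or Lipschitz condition is needed. For scalar outputs, polylogarithmically many rounds and small $\epsilon$ and $\delta$, the bound is optimal up to logarithmic factors among efficient black-box wrappers.

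## I. Introduction

An organization that wants a private model usually has a working non-private training program already. Ideally it would keep that program, tune nothing new, and get nearly the same model.

Iyengar et al. [1] made this a design goal. Their Approximate Minima Perturbation (AMP) accepts any solver and has a hyperparameter-free variant. However, the solver is given a different problem. The loss must be convex with known Lipschitz and smoothness constants, the samples are clipped, and a regularizer is added. The clipping threshold is set from experience, and no guarantee relates the result to the model trained on the unclipped data. This work asks whether the original program itself can be made private efficiently, with a guarantee on every dataset.

### A. Black-Box Wrappers and Their Cost

Two general methods exist. Sample-and-aggregate [4] is efficient, but each run sees only a fraction of the data. The wrappers of [5], [6] return a point in the convex hull of the outputs obtained by deleting a few records. They consult the program on exponentially many subsets, and such a cost is unavoidable for general black boxes [5], [7].

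Training programs have more structure than general black boxes. Losses, gradients, Hessians and sufficient statistics are all sums over records [9]. One can add noise to each sum [10], but this requires bounds on the summands. It also produces answers that may fit no dataset. Noisy values and gradients need not belong to one function, so the program's own guarantees are lost.

### B. Our Approach: Consistent Weight Perturbation

We propose Consistent Weight Perturbation (CWP), which perturbs the weights of the records. It chooses the perturbation while the program runs, so that all answers in a run are *exact* sums under a single weight vector. The program therefore behaves exactly as it would on a weighted dataset.

One such run cannot be private. If records are bit strings, a program can ask for the weight of longer and longer prefixes until it has found a record. CWP confines this leakage to a small random set of records, called panel members. The influence of every other record is reproduced by a short combination of panel members, and is hidden by Gaussian noise on their weights. Several independent runs are then aggregated privately, which protects the panel members too.

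The main difficulty is that a late query may single out a record that has already contributed to earlier answers. CWP must remove that record without changing those answers, and the final weights must be nonnegative.

### C. Scope of the Guarantee

CWP needs bounds on the numbers of sums and rounds, and a range for the output. Its benchmark allows weights to increase as well as decrease, so it differs from the deletion-only benchmark of [5], [6]. It does not improve worst-case rates for losses with known Lipschitz constants. The results are theoretical, assume exact real arithmetic, and have large constants.

### D. Main Contributions

- We give an efficient wrapper that is private for every program that reads data through sums, including a malicious one (Theorem 1).
- We bound the total change in weights by a quantity that is linear in the number of sums, polylogarithmic in the dataset size, and independent of the values summed (Theorem 2).
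- We derive interval, Euclidean and convex hull guarantees for bounded outputs, and apply them to convex optimization without clipping (Corollaries 1 and 2).
- We show that a wrapper using $N$ runs needs a total change of $\Omega(m/(\epsilon\log N))$, even for one round. This holds when $m$ and $1/\epsilon$ are at least of order $\log N$, $\delta$ is small, and the dataset is large enough (Theorem 3).

## II. Related Work

Objective perturbation is due to Chaudhuri et al. [2], and AMP [1] extends it to inexact solvers. Redberg et al. [3] sharpen its analysis and point out that the earlier privacy arguments need a generalized linear model. The inverse sensitivity mechanism [13] adapts to each dataset, but is not known to be efficient in general.

The closest results are the wrapper of Linder et al. [5] for scalar outputs and its extension to $\mathbb R^p$ by Afzali, Ashtiani and Smith [6]. We take the convex hull criterion from [6]. These wrappers handle arbitrary functions, and their neighborhoods do not depend on $m$, but their cost is exponential in the number of deleted records. Steinke and Steinke [7] study the trade-off between evaluations and data, and our lower bound adapts their covering argument. Brown et al. [8] give efficient algorithms for monotone statistics under distributional assumptions.

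Privacy for algorithms that use bounded sums goes back to SuLQ [10]. Barak et al. [11] make a fixed set of noisy marginals consistent with a synthetic table. Private multiplicative weights [12] answers bounded adaptive queries approximately. We know of no earlier method that handles unbounded adaptive sums with exact consistency on a slight reweighting of the actual records.

Several of our ingredients are borrowed. The outer loop is sample-and-aggregate [4] with amplification by sampling [18]. Adjusting weights by least squares to preserve known totals is calibration from survey sampling [14]. The use of leverage scores and a determinant potential follows online row sampling [15]. Leverage scores also control privacy in [16]. The noise-shifting argument is in the spirit of [17].

## III. Preliminaries

A dataset is $D=(d_1,\dots,d_n)\in\mathcal D^n$, and neighboring datasets differ in one record. We write $\|\cdot\|$ for the Euclidean norm. Throughout, $n\ge2$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$.

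**Definition III.1 (Differential privacy).** Distributions $P,P'$ are $(\epsilon,\delta)$-close if $P(S)\le e^\epsilon P'(S)+\delta$ and $P'(S)\le e^\epsilon P(S)+\delta$ for all events $S$. An algorithm is $(\epsilon,\delta)$-DP if its output distributions on neighboring datasets are $(\epsilon,\delta)$-close.

**Definition III.2 (Sum program).** An $(m,T)$-sum program $A$ asks at most $m$ queries in at most $T$ adaptive rounds, and then produces an output. A query is any function $f:\mathcal D\to\mathbb R$. For $w\in\mathbb R^n$, let $A(D,w)$ be the output when each query is answered by $\sum_iw_if(d_i)$.

We take $A$ to be deterministic by fixing its coins. The limits $m$ and $T$ are enforced on all answer sequences, and separate runs share no state. The ordinary output of $A$ is $A(D,\mathbf 1)$.

**Definition III.3 (Nearby outputs).** Let
$$W_k=\{w\ge0:\|w-\mathbf 1\|_1\le k\},\qquad A_k(D)=\{A(D,w):w\in W_k\}.$$

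Deleting a record and duplicating a record each use one unit of $k$.

**Definition III.4 (Representation).** A *column* is a function on $[n]$. A query $f$ gives the column $f(i)=f(d_i)$. Given $C\subseteq[n]$ and a list of columns, $\lambda\in\mathbb R^C$ *represents* record $i$ if $\sum_{j\in C}\lambda_jf(j)=f(i)$ for every column $f$ in the list.

**Lemma III.1 (Least squares).** *Let $\Pi$ be the orthogonal projection of $\mathbb R^C$ onto the span of the columns restricted to $C$. Let $\phi_j=(f(j))_f$ and $\Sigma_C=\sum_{j\in C}\phi_j\phi_j^\top$. If $u$ represents $i\notin C$, then the shortest representation of $i$ is $\lambda=\Pi u$. Adding $i$ to $C$ multiplies the determinant of $\Sigma_C$ on its range by $1+\|\lambda\|^2$, and decreases each $\Pi_{jj}$, $j\in C$, by $\lambda_j^2/(1+\|\lambda\|^2)$.*

*Proof.* The representations of $i$ form the set $u+\ker\Pi$. We have $\lambda_j=\phi_j^\top\Sigma_C^+\phi_i$, $\|\lambda\|^2=\phi_i^\top\Sigma_C^+\phi_i$ and $\Pi_{jj}=\phi_j^\top\Sigma_C^+\phi_j$. Apply the rank-one update formulas on the range of $\Sigma_C$, which contains $\phi_i$. □

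We use three standard martingale bounds for finite sequences.

**Lemma III.2.** *Let $\kappa>0$.*

1. *Let $X_s\in[0,1]$ be adapted, with conditional means $\mu_s$. Each of the inequalities $\sum\mu_s\le2(\sum X_s+\kappa)$ and $\sum X_s\le2\sum\mu_s+\kappa$ fails with probability at most $e^{-\kappa}$.*
2. *(Freedman [19].) Let a martingale start at $0$ and have increments bounded in absolute value by $B$. With probability at most $2e^{-\kappa}$, its conditional variances sum to at most $V$ and its final absolute value exceeds $\sqrt{2V\kappa}+2B\kappa/3$.*
3. *A sum of conditionally centered Gaussians, whose conditional variances always total at most $V$, exceeds $\sqrt{2V\kappa}$ with probability at most $e^{-\kappa}$.*

Part 1 follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^{X}\le e^{2\mathbb EX}$, together with Markov's inequality.

**Lemma III.3 (Adaptive Gaussian shifts).** *Let $Z_1,\dots,Z_T$ be independent $\mathcal N(0,\sigma^2I)$ vectors. Let $\alpha_t$ be a function of $Z_1,\dots,Z_{t-1}$, with $\sum_t\|\alpha_t\|^2\le\Delta^2$ always. For any $\delta'\in(0,1)$, the laws of $Z$ and $Z+\alpha$ are $(\epsilon',\delta')$-close, where*
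$$\epsilon'=\frac{\Delta^2}{2\sigma^2}+\frac\Delta\sigma\sqrt{2\ln(1/\delta')}.$$

*Proof.* The past of $Z+\alpha$ determines the past of $Z$. Its next term is therefore conditionally Gaussian with mean $\alpha_t$. Under either law, the privacy loss is at most $\Delta^2/(2\sigma^2)$ plus a sum of conditionally centered Gaussians with total variance at most $\Delta^2/\sigma^2$. Apply Lemma III.2(3). □

## IV. Consistent Weight Perturbation

CWP takes a sum program $A$ and an *aggregator* $\mathcal G$, which is any $(1,\delta/4)$-DP algorithm on lists of $M$ outputs. Section V supplies aggregators. The remaining parameters are
$$\kappa=\Big\lceil10+\ln\frac{nM}\beta\Big\rceil,\qquad K=64\kappa^2,$$
$$\sigma=\frac{16\sqrt{KTM\ln(8/\delta)}}\epsilon,\qquad q=\frac{\epsilon}{8\big(M+\sqrt{TM\ln(8/\delta)}\big)}.$$

**Algorithmic description:** In each run, every record gets an independent *label*. The label is $0$ with probability $1-q$, and is otherwise uniform in $[K]$. The run maintains:

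- a *pool* $U$ of records whose labels have not been read, initially $[n]$;
- base weights $b$, initially $\mathbf 1$;
- disjoint *panels* $C_1,\dots,C_K$, initially empty, with corrections $c^a\in\mathbb R^{C_a}$;
- a list of columns for each panel, initially empty, with each column either *pending* or *committed*;
- a *load* $\nu_j$ for each panel member.

Vectors on a panel are extended by zero. The current weights are
$$w=b+\frac1K\sum_{a=1}^Kc^a.\tag{1}$$

The procedure Test gives a record a random weight with mean one, and has the panels cancel the effect on earlier answers. The procedure Cover enlarges a panel until it represents every pool record with norm at most one. Indicator columns freeze the weights of members that have absorbed much noise.

---

**Procedure Test$(i)$**

1. Remove $i$ from $U$ and read its label. Set $b_i=0$ if the label is $0$, and $b_i=1/q$ otherwise.
2. For every $a\in[K]$, let $\lambda$ be the shortest representation of $i$ on $C_a$ for the *committed* columns of panel $a$. Set $c^a\leftarrow c^a-(b_i-1)\lambda$.
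3. If the label is $a\neq0$, add $i$ to $C_a$ with $c^a_i=\nu_i=0$.

**Procedure Cover$(a,f)$**

1. For $i\in U$, let $\lambda_i$ be its shortest representation on $C_a$ for all present columns of panel $a$. Put $\rho_i=f(i)-\sum_j\lambda_{ij}f(j)$.
2. Test pool records in decreasing order of $|\rho_i|$, breaking ties by index, until one joins $C_a$ or $U$ is empty. Append $f$ to panel $a$ as a pending column.
3. While the shortest representation of some pool record on $C_a$, for all present columns, has norm above $1$, test the first such record.

**Algorithm 1: Consistent Weight Perturbation**

Perform $M$ independent runs of $A$, and release $\mathcal G$ applied to their outputs. In round $t$ of a run:

1. Receive the queries of $A$.
2. For each panel $a$, call Cover$(a,f)$ for every new query $f$. Also call it for the indicator column of every $j\in C_a$ that has $\nu_j>2$ and no indicator column yet.
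3. For each panel $a$, let $\Pi$ and $\Pi'$ be the projections of $\mathbb R^{C_a}$ for its committed columns and for all its columns, respectively. Put $P=\Pi'-\Pi$, which is also an orthogonal projection. Draw $Z_{a,t}\sim\mathcal N(0,\sigma^2I_n)$ and set
$$c^a\leftarrow c^a+P\,(Z_{a,t}|_{C_a}),\qquad \nu_j\leftarrow\nu_j+P_{jj}\quad(j\in C_a).$$
Commit the pending columns.
4. Answer each query $f$ with $\sum_iw_if(d_i)$.

---

There are at most $n$ tests per run. CWP therefore uses $M$ runs of $A$, at most $Mmn$ evaluations of queries, and $\mathrm{poly}(n,m,M,\kappa)$ further arithmetic operations.

**Lemma IV.1 (Consistency).** *All representations used by the algorithm exist. Those used in Test and in Step 1 of Cover have norm at most $1$. Each run outputs $A(D,w)$, where $w$ is its final weight vector.*

*Proof.* We claim that, outside calls to Cover$(a,\cdot)$, every pool record has a representation of norm at most $1$ for all columns of panel $a$. This holds initially, when there are no columns. Enlarging a panel preserves it.

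Suppose Step 2 of Cover ends with record $*$ joining the panel. Every remaining pool record $i$ has $|\rho_i|\le|\rho_*|$. Reading $0/0$ as $0$, the vector
$$\tilde\lambda_i=\lambda_i+\frac{\rho_i}{\rho_*}(e_*-\lambda_*),\qquad \|\tilde\lambda_i\|\le3,\tag{2}$$
represents $i$ for the old columns and for $f$. Step 3 is thus well defined, and it restores the claim. For the committed columns, the bound holds at all times, because it held when they were committed.

Now let $f$ be a query from an earlier round. In Test, the base weights change its sum by $(b_i-1)f(i)$, and each panel cancels a $1/K$ share of this. The noise in Step 3 of Algorithm 1 is orthogonal to the committed columns. Hence every answer remains the exact sum under the current weights. □

**Privacy and utility guarantees:** We prove privacy here, and defer the proof of utility to Appendix A.

**Theorem 1 (Privacy guarantee).** *For every $(m,T)$-sum program and every $(1,\delta/4)$-DP aggregator, Algorithm 1 is $(\epsilon,\delta)$-DP.*

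*Proof Idea.* A record with label $0$ never joins a panel. Its entire effect on the answers can be reproduced by a small shift of the Gaussian noise. With probability at least $1-qM$, the record has label $0$ in every run. The aggregator hides the runs in which it does not.

*Proof.* Fix neighbors $D,D'$ that differ in record $i$. A run *without $i$* uses the same parameters, but starts with $i\notin U$ and $b_i=0$. It is the same for $D$ and $D'$.

**Lemma IV.2.** *Fix all labels of a run, with label $0$ for $i$. There are shifts $\alpha_{a,t}$, determined by the noise before round $t$, such that $\sum_{a,t}\|\alpha_{a,t}\|^2\le4KT$ and the following holds. The run on $D$ with noise $Z$ and the run without $i$ with noise $Z+\alpha$ give identical answers.*

*Proof.* We proceed by induction on the rounds. If earlier answers agree, both runs receive the same queries. The priority of a record in Cover depends only on that record and the panel, and testing $i$ changes no panel. So the two runs perform the same tests in the same order, apart from a possible test of $i$. Their panels, columns, projections and loads coincide.

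Fix a panel. Let $u$ be its correction in the run without $i$, minus its correction in the run on $D$. We maintain
$$\sum_ju_jf(j)=\mathbb 1[i\in U]\,f(i)\quad\text{for all committed columns }f,\tag{3}$$
where $U$ is the pool of the run on $D$. Initially $u=0$.

Tests of other records leave $u$ unchanged, apart from extension by zero. Just before $i$ is tested, $u$ represents $i$. By Lemma III.1, that test replaces $u$ with $u-\Pi u$. This preserves (3) and does not increase $\|u\|$.

At the noise step, let $\mu$ be the shortest representation of $i$ for all columns if $i\in U$, and let $\mu=0$ otherwise. Then $\|\mu\|\le1$, and (3) gives $\Pi\mu=\Pi u$. Choose
$$\alpha_{a,t}=P(\mu-u).$$
The new difference is $u'=(I-P)u+P\mu$. It satisfies $\Pi'u'=\Pi u+P\mu=\Pi'\mu$, which gives (3) for all columns. By (1) and (3), the two runs give the same answers in this round.

Finally, $\|u'\|^2=\|u\|^2-\|Pu\|^2+\|P\mu\|^2$. Summing over the rounds gives $\sum_t\|Pu\|^2\le\sum_t\|P\mu\|^2\le T$. Therefore
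$$\sum_t\|\alpha_{a,t}\|^2\le2\sum_t\big(\|P\mu\|^2+\|Pu\|^2\big)\le4T.$$
Summing over the panels proves the lemma. □

Let $H\subseteq[M]$ be the set of runs in which $i$ has a nonzero label. Write $Q,Q'$ for the output distributions on $D,D'$, and $Q_H,Q'_H$ for these distributions conditioned on $H$. Fix an event $S$.

First take $H=\emptyset$, and fix all other labels. Apply Lemmas IV.2 and III.3 to the $M$ runs together, with $\Delta^2=4KTM$ and $\delta'=\delta/8$. Here $\Delta/\sigma=\epsilon/(8\sqrt{\ln(8/\delta)})$, so $\epsilon'\le\epsilon/4$. After averaging over the labels, both $Q_\emptyset$ and $Q'_\emptyset$ are $(\epsilon/4,\delta/8)$-close to the output distribution without $i$. Hence
$$Q_\emptyset(S)\le e^{\epsilon/2}Q'_\emptyset(S)+0.3\,\delta.\tag{4}$$

For general $H$, couple the runs outside $H$ with those under $H=\emptyset$. The inputs of $\mathcal G$ then differ in at most $|H|$ entries. Group privacy gives $Q_H(S)\le e^{|H|}(Q_\emptyset(S)+\delta/4)$. Since $\mathbb Ee^{|H|}\le e^{2qM}\le e^{\epsilon/4}$,
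$$Q(S)\le e^{\epsilon/4}\big(Q_\emptyset(S)+\delta/4\big).\tag{5}$$

Also $Q'(S)\ge(1-q)^MQ'_\emptyset(S)\ge e^{-\epsilon/4}Q'_\emptyset(S)$. With (4) and (5), this gives
$$Q(S)\le e^\epsilon Q'(S)+0.55\,e^{1/4}\delta\le e^\epsilon Q'(S)+\delta.\qquad\square$$

**Theorem 2 (Utility guarantee).** *For every $(m,T)$-sum program and every dataset, with probability at least $1-\beta$, the outputs of all $M$ runs lie in $A_k(D)$, where*
$$k=O\!\left(\frac{m\big(M+\sqrt{TM\log(8/\delta)}\big)}{\epsilon}\,\log^5\frac{nM}\beta\right).$$

**Remark:** The bound does not depend on the size of the query values or on the conditioning of any matrix. The dataset size enters only through the logarithm. In the same terms, sample-and-aggregate changes the weights by order $n$.

## V. Consequences and Optimality

This section answers three questions.

1. How close is the released model to the non-private one?
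2. What does this give for convex optimization?
3. Can an efficient wrapper do better?

The notation $\tilde O$ hides factors polylogarithmic in $n$, $p$, $1/\beta$, $1/\delta$, and the output range divided by its resolution.

### A. Accuracy of the Released Model

**Corollary 1.** *Let $A$ be an $(m,T)$-sum program. In each case below there is an $(\epsilon,\delta)$-DP wrapper with polynomial overhead that succeeds with probability at least $1-3\beta$ on every dataset.*

1. *Suppose the outputs lie in a finite grid $Y\subset\mathbb R$. The result lies between the minimum and maximum of $A_k(D)$, where $k=\tilde O(m\sqrt T/\epsilon)$.*
2. *Suppose the outputs lie in $\mathbb R^p$ with norm at most $R$, and fix $\eta\in(0,R]$. If a ball with center $\theta^\circ$ and radius $\rho$ contains $A_k(D)$, the result satisfies*
$$\|\theta-\theta^\circ\|\le\rho\sqrt{2\ln(2pM/\beta)}+\eta.$$
*Here $M=\tilde O(\sqrt p)$ and $k=\tilde O\big(m(\sqrt p+p^{1/4}\sqrt T)/\epsilon\big)$. The wrapper is given neither $\theta^\circ$ nor $\rho$.*
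3. *Suppose the outputs lie in a scaled copy of $\{-X,\dots,X\}^p$. The result lies in the convex hull of $A_k(D)$, where $k=\tilde O(m\sqrt T\,\mathrm{poly}(p)/\epsilon)$.*

*Proof.* By Theorems 1 and 2, it suffices to give aggregators for the outputs $y_1,\dots,y_M$.

(1) Give $y\in Y$ the score $\min(\#\{r:y_r\le y\},\#\{r:y_r\ge y\})$. Sample $y$ with probability proportional to $\exp(\epsilon_0\cdot\mathrm{score}/2)$. This exponential mechanism is $\epsilon_0$-DP [20]. It is efficient because the score is constant between consecutive inputs. A median scores at least $M/2$, and points outside the range of the inputs score $0$. So it fails with probability at most $|Y|e^{-\epsilon_0M/4}$. Take $\epsilon_0=1$ and $M=\lceil4\ln(|Y|/\beta)\rceil$.

(2) Apply a uniformly random rotation, as is common in private mean estimation [22]. By concentration on the sphere, with probability at least $1-\beta$ every coordinate of every rotated $y_r-\theta^\circ$ is at most $\rho\sqrt{2\ln(2pM/\beta)/p}$ in absolute value. Round the rotated outputs to a grid $Y$ of spacing $\eta/\sqrt p$ in each coordinate. Apply (1) to each coordinate with $\epsilon_0=1/(4\sqrt{p\ln(4/\delta)})$, and rotate back. Advanced composition [20] gives $(1,\delta/4)$-DP. With $M=\lceil4\ln(p|Y|/\beta)/\epsilon_0\rceil$, all coordinates succeed with probability at least $1-\beta$.

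(3) Kaplan et al. [21] give a polynomial-time $(1,\delta/4)$-DP algorithm that takes $M=\mathrm{poly}(p,\log X,\log(1/(\beta\delta)))$ grid points and returns a point of their convex hull with probability at least $1-\beta$. □

Part 3 controls all convex criteria at once. For every convex function $E$, such as a convex test loss, it gives $E(\theta)\le\sup_{w\in W_k}E(A(D,w))$.

### B. Convex Optimization Without Clipping

Write $\mathcal L_w(\theta)=\frac1n\sum_iw_i\ell(\theta;d_i)$. A solver that evaluates this function and its gradient $T$ times is a $((p+1)T,T)$-sum program. We consider solvers that meet the gradient-norm stopping rule of AMP.

**Corollary 2.** *Let the losses be convex and differentiable on $\mathbb R^p$, let $\hat\theta$ minimize $\mathcal L_{\mathbf 1}$, and put $G=\max_i\|\nabla\ell(\hat\theta;d_i)\|$. Take $k$ and $M$ from Corollary 1(2). Suppose that, for every $w\in W_k$:*

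- *$\mathcal L_w$ is $\xi$-strongly convex within distance $r$ of $\hat\theta$;*
- *the solver returns a point of norm at most $R$ at which $\|\nabla\mathcal L_w\|\le\gamma$.*

*If $\gamma+kG/n<\xi r$, then with probability at least $1-3\beta$,*
$$\|\theta-\hat\theta\|\le\frac{\gamma+kG/n}{\xi}\sqrt{2\ln(2pM/\beta)}+\eta.$$

*Proof.* For $w\in W_k$ we have $\|\nabla\mathcal L_w(\hat\theta)\|\le kG/n$. Let $y=A(D,w)$. Along the segment from $\hat\theta$ to $y$, the directional derivative increases by at least $\xi\min(r,\|y-\hat\theta\|)$, and by at most $\gamma+kG/n$. Hence $\|y-\hat\theta\|\le(\gamma+kG/n)/\xi$. Apply Corollary 1(2). □

The wrapper is not given $G$, $\xi$ or $r$, and privacy holds even if these assumptions fail. The comparison is with the unclipped, unregularized model. With the other parameters fixed and $\gamma,\eta=O(1/n)$, the error is $\tilde O(1/(n\epsilon))$, below the usual sampling error of order $n^{-1/2}$. This agrees with the observation in [1] that privacy costs little on large datasets.

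### C. A Lower Bound for Efficient Wrappers

An *$N$-run wrapper* holds the dataset and may run $A$ at most $N$ times, with any answers it chooses. It sees the queries and outputs of $A$, but not its code.

**Theorem 3 (Lower bound).** *Let $\beta\le1/10$ and $\delta\le\epsilon\beta$. Put*
$$s=\lceil\log_2(10N)\rceil,\qquad g=\left\lfloor\frac{\ln(1/(4\beta))}{\epsilon s}\right\rfloor,$$
*and assume $g\ge1$, $m\ge4s$ and $n\ge mg$. Suppose that, for every $(m,1)$-sum program with outputs in $\{0,1\}$, an $N$-run wrapper is $(\epsilon,\delta)$-DP and, on every dataset, returns a point of the convex hull of $A_k(D)$ with probability at least $1-\beta$. Then $k>mg/4$.*

*Proof.* Suppose $k\le mg/4$. Let $D$ contain $g$ copies of each symbol $1,\dots,m$, with all other records equal to $0$. Each program below asks for the counts $x_1,\dots,x_m$ of these symbols.

The program $A^*$ always outputs $1$. For $B\subset[m]$ of size $s$, the program $A^B$ outputs $0$ if $x$ vanishes on $B$ and has at most $m/2$ zero coordinates. Otherwise it outputs $1$.

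On $(A^*,D)$, the wrapper returns $1$ with probability at least $0.9$. For fixed answers $x$ and a uniformly random $B$, the program $A^B$ outputs $0$ with probability at most $2^{-s}$. So the executions with $A^*$ and $A^B$ differ with probability at most $N2^{-s}\le0.1$. For some $B$, the wrapper therefore returns $1$ on $(A^B,D)$ with probability at least $0.8$.

Obtain $D^B$ by replacing all symbols in $B$ with $0$. Making any other count vanish costs $g$ units of weight. For $w\in W_k$, at most $s+k/g\le m/2$ counts vanish, so $A^B(D^B,w)=0$. Hence the wrapper returns $1$ on $(A^B,D^B)$ with probability at most $\beta$.

The two datasets differ in $sg$ records. Group privacy gives $0.8\le e^{sg\epsilon}(\beta+\delta/\epsilon)\le1/2$, a contradiction. □

For $\beta=1/10$ and $\epsilon\le1/(2s)$, the bound is $\Omega(m/(\epsilon\log N))$. For $\beta\le e^{-s}/4$, it is $\Omega(m/\epsilon)$ for every $\epsilon\le1$. In these regimes, and for polynomial $N$, Corollary 1(1) is optimal up to a factor $\tilde O(\sqrt T)$.

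## VI. Conclusion

A program that reads data through sums can be made private with polynomial overhead, without changing it or bounding what it sums. The cost is a reweighting of the records whose size is linear in the number of sums, and efficient black-box wrappers cannot avoid this dependence. We leave open whether the factor $\sqrt T$ is necessary, whether deletions alone suffice, and how to implement the method in finite precision.

## Appendix

### A. Omitted Proofs

We prove Theorem 2 through three lemmas about a single run.

**Lemma A.1 (Loads).** *Every load is at most $4$, and every panel has at most $2m$ columns.*

*Proof.* A round adds $P_{jj}\le1$ to the load of $j$. The load is thus at most $3$ when it first exceeds $2$, and at most $4$ after the next round, which commits the indicator of $j$. From then on $e_j$ lies in the range of $\Pi$, so $P_{jj}=0$.

A round adds $\operatorname{tr}P$ to the total load of a panel, and this is at most the number of pending columns. If the panel has $z$ indicator columns, its total load is therefore at least $2z$ and at most $m+z$. Hence $z\le m$. □

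Call a test made within Cover$(a,\cdot)$ a *hit* for panel $a$ if the tested record joins $C_a$.

**Lemma A.2 (Hits).** *Each panel has at most $J=2m\big(1+\log_2(1+9n)\big)$ hits.*

*Proof.* Fix a panel $C$. Let $\Lambda$ be the matrix whose rows are the shortest representations of the pool records for all present columns. Define
$$\Psi=\det(I+\Lambda\Lambda^\top)=\frac{\det\Sigma_{C\cup U}}{\det\Sigma_C},$$
where the last two determinants are taken on the range of $\Sigma_C$. Initially $\Psi=1$, and $\Psi\ge1$ always.

While the columns are fixed, no test increases $\Psi$. A record that does not join $C$ can only reduce the numerator. A record that joins $C$ leaves the numerator unchanged and multiplies the denominator by $1+\|\lambda\|^2$. In particular, each hit in Step 3 of Cover at least halves $\Psi$.

Now compare $\Psi$ before and after Step 2 of Cover for this panel. If the pool becomes empty, then $\Psi=1$. Otherwise, let $\tilde\Lambda$ have the rows (2). It is a rank-one modification of a subset of the rows of $\Lambda$, padded with a zero column. Its singular values therefore satisfy
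$$s_1(\tilde\Lambda)^2\le9n,\qquad s_{r+1}(\tilde\Lambda)\le s_r(\Lambda)\quad(r\ge1).$$
Passing to shortest representations multiplies $\tilde\Lambda$ by a projection, which increases no singular value. So $\Psi$ grows by a factor of at most $1+9n$.

By Lemma A.1, the panel has at most $2m$ calls to Cover. These produce at most $2m$ hits in Step 2, and at most $2m\log_2(1+9n)$ hits in Step 3. □

**Lemma A.3 (Corrections).** *With probability at least $1-5ne^{-\kappa}$, every final correction satisfies $|c^a_j|\le K/q$.*

*Proof.* Reveal each label at its test, and each Gaussian vector when it is drawn. The choice of the next record to test depends only on the data and on what has been revealed. Its label is therefore independent of the past.

Fix a record $j$. At a test made while $j$ belongs to a panel, let $x$ be the $j$th coordinate of the representation that Test uses for that panel. At all other tests, let $x=0$. Then $|x|\le1$, and $x$ is known before the label is read.

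Consider $\Pi_{jj}$ for the committed columns of the panel of $j$. It is at most $1$ when $j$ joins, and is never negative. Its increases total $\nu_j\le4$. By Lemma III.1, it drops by at least $x^2/2$ whenever the tested record joins this panel. Hence, on every execution,
$$\sum_{\text{tests}}x^2\,\mathbb 1[\text{the tested record joins the panel of }j]\le10.$$
Each summand has conditional mean $x^2q/K$. By Lemma III.2(1), except with probability $e^{-\kappa}$,
$$\sum_{\text{tests}}x^2\le\frac{2K(10+\kappa)}q\le\frac{4K\kappa}q.\tag{6}$$

A test of record $i$ changes the correction of $j$ by $-(b_i-1)x$. This has conditional mean zero, conditional variance at most $x^2/q$, and absolute value at most $1/q$. By (6) and Lemma III.2(2), except with further probability $2e^{-\kappa}$, the sum of these changes has absolute value at most
$$\frac\kappa q\Big(\sqrt{8K}+\frac23\Big)\le\frac{23\kappa^2}q\le\frac K{2q}.$$

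The noise steps add conditionally centered Gaussians with total variance $\sigma^2\nu_j\le4\sigma^2$. By Lemma III.2(3), except with probability $2e^{-\kappa}$, their sum has absolute value at most $\sigma\sqrt{8\kappa}$. The parameters satisfy $q\sigma\le2\sqrt K=16\kappa$ and $\sqrt{8\kappa}\le\kappa$, so this is at most $K/(2q)$.

Add the two bounds and take a union bound over $j$. □

*Proof of Theorem 2.* Consider one run. Each test is a hit with conditional probability $q/K$, and there are at most $KJ$ hits by Lemma A.2. By Lemma III.2(1), except with probability $e^{-\kappa}$, the number of tests is at most
$$\frac{2K(KJ+\kappa)}q\le\frac{4K^2J}q.$$

Each test creates a panel member with conditional probability $q$. By the same lemma, except with further probability $e^{-\kappa}$, there are at most $8K^2J+\kappa\le9K^2J$ members.

Pool records have weight $1$, and tested records with label $0$ have weight $0$. On the event of Lemma A.3, each member has weight $1/q+c^a_j/K\in[0,2/q]$. Thus $w\ge0$, and
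$$\|w-\mathbf 1\|_1\le\frac{4K^2J}q+\frac2q\cdot9K^2J=\frac{22K^2J}q.$$

Take this quantity as $k$. It has the stated order. By Lemma IV.1, the output of the run lies in $A_k(D)$. The total failure probability over the $M$ runs is at most $M(5n+2)e^{-\kappa}\le\beta$. □
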